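\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The sample complexity of PCA from randomly drawn entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how many uniformly drawn entries of a symmetric $d\times d$ matrix of operator norm at most one are needed to find, with probability $2/3$, a unit vector whose Rayleigh quotient is within $\varepsilon$ of the largest eigenvalue. We assume nothing about the spectral gap, rank or coherence, and put no limit on memory or running time. For every sufficiently small fixed $\varepsilon$, the answer is $(\frac12+o(1))\,d^2\log\log d$. Methods which use only the stochastic gradients formed from the entries need order $d^2\log d$ samples, whatever their learning rate. Given a starting vector with squared overlap at least $1/p$ with a leading eigenvector, the answer is $\Theta(d^2\log((1+\log p)/\varepsilon))$, for $2\le p\le d$ and small $\varepsilon\ge1/d$.
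\end{abstract}

\section{Introduction}
\subsection{Background}
Principal Component Analysis (PCA) starts with the computation of a leading eigenvector of a symmetric matrix $A\in\mathbb R^{d\times d}$. When $A$ is only available through a stream of random observations, the standard tool is the stochastic gradient method of Oja \cite{oja}. Guarantees which do not depend on the spectral gap were obtained in \cite{shamir,allenzhu}, and recently, for general matrix updates and with nearly matching lower bounds, in \cite{gu}.

Chr\'etien, Guyeux and Ho \cite{cgh} study this method when each observation is a single entry of $A$, drawn uniformly with replacement. Apart from a normalisation of its norm, the matrix is arbitrary. This sets their problem apart from matrix completion \cite{kmo,desa}, where the guarantees rely on incoherence. It also differs from sublinear eigenvector approximation for bounded entries \cite{bmr,mw}, where the error allowed is proportional to $d$. For accuracy $\varepsilon$ and initial overlap $1/p$, they state an average performance guarantee after about $p^2d^2/\varepsilon$ samples.

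How far can such a sample size be reduced? The lower bounds of \cite{allenzhu,gu} do not answer this question, since they concern other observation laws. Here the entries are noiseless, and the whole matrix is known after $d^2(\log d+O(1))$ draws. On the other hand, order $d^2$ draws are needed to find a single large entry. We are not aware of a previous result which locates the answer between these two bounds.

\subsection{Our contribution}
Neither bound is the right one. Our results, for $\|A\|\le1$, success probability $2/3$ and unrestricted computation, are the following.
\begin{itemize}
\item For small fixed $\varepsilon$, the necessary and sufficient number of samples is $(\frac12+o(1))\,d^2\log\log d$. At this point a fraction $(\log d)^{-1+o(1)}$ of the matrix is still unknown.
\item With a starting vector of squared overlap $1/p$, for $2\le p\le d$ and small $\varepsilon\ge1/d$, the number is $\Theta(d^2\log((1+\log p)/\varepsilon))$. For fixed $p$ it is $d^2(\log(1/\varepsilon)+O(1))$.
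\item In the same range, any method which only uses the stochastic gradients needs $d^2(\frac12\log p-O(1))$ samples. No rule for tuning the learning rate can therefore attain the optimal dependence on $p$.
\end{itemize}

The main lower bound hides one block among many decoys. A decoy differs from that block in about $\log d/\log\log d$ entries, and with too few samples some decoys have all these entries missing. The upper bounds expand $A^k$ as a sum over walks and reweight the observed walks, an idea used by Khetan and Oh \cite{ko} to estimate Schatten norms of incoherent matrices. We keep a walk only if \emph{every} pair of its vertices has been observed, including the pairs it never traverses. This reduces missing entries to missing rows and columns, whose removal cannot increase the norm.

\subsection{Organisation of the paper}
Section~\ref{main} gives the model and the theorems. The lower bounds are proved in Section~\ref{lower} and the upper bounds in Section~\ref{upper}. Section~\ref{impl} summarises the estimators and their cost. The technical lemm\ae\ are in Appendix~\ref{app}.

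\section{Main results}\label{main}
\subsection{The observation model}
Let $A$ be symmetric with operator norm $\|A\|\le1$ and largest eigenvalue $\lambda_1(A)$. We observe $(i_t,j_t,A_{i_tj_t})$ for $t=1,\dots,T$, where the positions are independent and uniform in $\{1,\dots,d\}^2$. An \emph{estimator} is any randomised function of these data which returns a unit vector $w$. Its \emph{error} is $\lambda_1(A)-w^*Aw$, and it \emph{succeeds} if the error is at most $\varepsilon$.

Let $T(d,\varepsilon)$ be the least $T$ for which some estimator succeeds with probability at least $2/3$ for every $A$. Define $T_p(d,\varepsilon)$ in the same way when the estimator also receives a unit vector $w_0$, fixed before the sampling, with $\langle w_0,v\rangle^2\ge1/p$ for some unit leading eigenvector $v$. Clearly $T_p\le T$.

The method of \cite{cgh} is
\begin{align}
w_{t+1}=\frac{(I+\eta A_t)w_t}{\|(I+\eta A_t)w_t\|},\qquad A_t=d^2A_{i_tj_t}e_{i_t}e_{j_t}^*.
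\end{align}
We call an estimator \emph{gradient-based} if it uses the samples only through the matrices $A_t$. This class contains the above iteration with any adaptive learning rate, and the tuning by parallel runs proposed in \cite{cgh}. It also contains PCA of the average of the $A_t$, and PCA of the matrix whose missing entries are set to zero. The only information it lacks is the position of the observed zeros.

\subsection{Main theorems}
The letters $c,C$ denote positive absolute constants, and $\varepsilon_0$ is a sufficiently small absolute constant. Throughout, we assume
\begin{align}\label{range}
1/d\le\varepsilon\le\varepsilon_0,\qquad 2\le p\le d,\qquad\text{and write}\quad L=1+\log p .
\end{align}

\begin{theorem}\label{thlow}
Under \eqref{range}, even if $A$ is known to be positive semidefinite,
\begin{align*}
\frac{T_p(d,\varepsilon)}{d^2}\ge\log\frac1\varepsilon+\frac12\log\Big(1+\frac{L}{\log(L/\varepsilon)}\Big)-C .
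\end{align*}
\end{theorem}

\begin{theorem}\label{thgrad}
Under \eqref{range}, a gradient-based estimator which receives $w_0$ and succeeds with probability at least $2/3$ for every positive semidefinite $A$ with $\|A\|\le1$ needs at least $d^2(\frac12\log p-C)$ samples.
\end{theorem}

\begin{theorem}\label{thwarm}
Under \eqref{range}, $T_p(d,\varepsilon)\le d^2(\log\frac1\varepsilon+\log L+C)$. The same bound, with $p=d$, holds for $T(d,\varepsilon)$.
\end{theorem}

\begin{theorem}\label{thcold}
Under \eqref{range}, $T(d,\varepsilon)\le d^2(\frac12\log\log d+\frac52\log\frac1\varepsilon+C)$.
\end{theorem}

Theorem~\ref{thlow} with $p=d$ and Theorem~\ref{thcold} give, for fixed $\varepsilon\le\varepsilon_0$ and $d\to\infty$,
\begin{align*}
T(d,\varepsilon)=\big(\tfrac12+o(1)\big)\,d^2\log\log d .
\end{align*}
Theorems~\ref{thlow} and~\ref{thwarm} give $T_p(d,\varepsilon)=\Theta(d^2\log(L/\varepsilon))$ throughout \eqref{range}. For fixed $p$ they agree up to an additive $O(d^2)$.

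For comparison, the variance parameter of $A_t$ is at most $d^2$, so for positive semidefinite $A$ the analysis of \cite{gu} gives $d^2/\varepsilon^2$ samples up to logarithmic factors. The theorem of \cite{cgh}, which we do not use, concerns the expectation of an unnormalised quadratic form, whereas our guarantees hold for the returned unit vector. The overlap is not squared in \cite{cgh}; this changes $\log L$ by at most $\log2$. Both of these works use only linear memory, which our estimators do not.

\section{Proof of Theorems \ref{thlow} and \ref{thgrad}}\label{lower}
In all the proofs, we let the number of samples be Poisson with mean $\tau d^2$, and set $\theta=e^{-\tau}$. The positions are then drawn independent Poisson numbers of times. A diagonal entry is missing with probability $\theta$. An off-diagonal pair $\{i,j\}$ is missing, meaning that neither $(i,j)$ nor $(j,i)$ is drawn, with probability $\theta^2$.

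We always have $\tau=O(\log d)$ and $d\ge1/\varepsilon_0$. By Chebyshev's inequality, the number of samples is within $d^2$ of its mean with probability at least $0.99$. Hence, if no estimator succeeds with probability above $1/2$ on some random instance, then $(\tau-1)d^2$ samples are necessary. If some estimator always succeeds with probability $0.9$, then $(\tau+2)d^2$ samples are sufficient.

\subsection{The cost of accuracy}\label{accuracy}
Let $\sigma$ be uniform in $\{-1,1\}^d$, and put
\begin{align*}
A=\frac18\,\mathrm{diag}(\one+\sigma)+\frac1{2d}\one\one^*,\qquad \theta=1000\,\varepsilon .
\end{align*}
Then $A\succeq0$, $\lambda_1\in[\frac12,\frac34]$ and $\lambda_2\le\frac14$. The coordinate $v_i$ is proportional to $1/(\lambda_1-(1+\sigma_i)/8)$. Thus $v=a\one+a'\sigma$ with $a>a'>0$ and
\begin{align*}
\frac{a+a'}{a-a'}=\frac{\lambda_1}{\lambda_1-1/4}\in\Big[\frac32,2\Big],\qquad a+a'\ge\frac1{\sqrt d}.
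\end{align*}
It follows that $a'\ge1/(6\sqrt d)$. The coordinates of $v$ have mean at least $a-a'\ge2a'$ and variance at most $a'^2$, so $w_0=\one/\sqrt d$ satisfies $\langle w_0,v\rangle^2\ge4/5\ge1/p$.

Let $U$ be the set of indices whose diagonal entry is missing. For every unit vector $w$,
\begin{align*}
\lambda_1-w^*Aw\ge\frac14\min_{s\in\mathbb R}\|v-sw\|^2\ge\frac1{144\,d}\,\mathrm{dist}^2\big(\sigma_U,\mathrm{span}(\one_U,w_U)\big).
\end{align*}
Given the data and the output $w$, the vector $\sigma_U$ is uniform. Its projection on the span has expected squared norm at most $2$, hence squared norm at most $20$ with probability at least $0.9$. Since $\theta d\ge1000$, we also have $|U|\ge\theta d/2$ with probability at least $0.99$. On these two events the squared distance is at least $\theta d/4$, and the error is at least $\theta/576>\varepsilon$. Therefore
\begin{align}\label{low1}
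T_p(d,\varepsilon)\ge d^2\big(\log(1/\varepsilon)-C\big).
\end{align}

\subsection{Hiding a block among decoys}
The remaining instances are block diagonal, with $N$ blocks followed by zeros. One \emph{true} block sits at a uniformly random index, and the others are independent \emph{decoys}. Suppose that the largest eigenvalue of the true block exceeds that of every decoy by more than $2\varepsilon$. A successful $w$ then has more than half of its squared norm on the true block, and so identifies it. For $w_0$ we repeat the leading eigenvector of the true block in all $N$ blocks and normalise. This vector has squared overlap $1/N$ and does not depend on the hidden index.

The \emph{record} of a block lists how often each of its positions was drawn, with the values seen. Given the hidden index, the records are independent, and the sample can be simulated from them without knowing the index.

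Let $m=\lfloor L/(5\log(L/\varepsilon))\rfloor$ and assume $m\ge1$. Set
\begin{align*}
n=\Big\lfloor\frac m{17\varepsilon}\Big\rfloor,\qquad N=10\,n^{2m},\qquad \theta=\frac{20\sqrt m}n\le\frac{360\,\varepsilon}{\sqrt m}.
\end{align*}
We have $\log(Nn)\le4m\log(L/\varepsilon)\le\frac45L\le L-1$, so $Nn\le p\le d$ and the construction fits. The true block and the decoys are the $n\times n$ matrices
\begin{align}\label{blocks}
B=\frac14I+\frac1{2n}\one\one^*,\qquad B_{\mathcal M}=B-\frac18J_{\mathcal M},
\end{align}
where $J_{\mathcal M}$ is the adjacency matrix of a uniformly random matching $\mathcal M$ with $m$ edges. These matrices are positive semidefinite with norm at most one. By Lemma~\ref{lemdecoy}, the required eigenvalue gap is at least $m/(8n)>2\varepsilon$.

Let $\mathsf P$ and $\mathsf Q$ be the laws of the record of the true block and of a decoy. If all the pairs of $\mathcal M$ are missing, the decoy shows the same values as $B$. There are at most $n^{2m}$ matchings. Hence $\mathsf Q(o)\ge n^{-2m}\mathsf P(o)$ for every record $o$ whose missing pairs contain a matching of size $m$. By Lemma~\ref{lemmatch}, these records have $\mathsf P$-probability at least $0.97$. Lemma~\ref{lemneedle} bounds the success probability by $0.03+0.1$, and therefore
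\begin{align}\label{low2}
T_p(d,\varepsilon)\ge d^2\big(\log(1/\varepsilon)+\tfrac12\log m-C\big).
\end{align}
Since $1+L/\log(L/\varepsilon)\le11\max(1,m)$, Theorem~\ref{thlow} follows from \eqref{low1} when $m=0$ and from \eqref{low2} otherwise. \qed

\subsection{Gradient-based estimators}
We may assume $p\ge9$. Take $N=\lfloor p/3\rfloor$ and $\theta^2=2/N$, with true block and decoy
\begin{align*}
\frac14\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad
\frac14\begin{pmatrix}2&1&-1\\1&2&1\\-1&1&2\end{pmatrix}.
\end{align*}
Both are positive semidefinite, with largest eigenvalues $(2+\sqrt2)/4$ and $3/4$. Now let the records list only the draws of nonzero entries. They suffice to simulate the sequence $(A_t)$, because the number of zero gradients is an independent Poisson variable whose mean does not depend on the hidden index. A decoy whose pair $\{1,3\}$ is missing has the same record law as the true block, so $\mathsf Q\ge\theta^2\mathsf P$. By Lemma~\ref{lemneedle}, the success probability is at most $1/(N\theta^2)=1/2$. As $\tau=\frac12\log(N/2)$, Theorem~\ref{thgrad} follows. \qed

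\section{Proof of Theorems \ref{thwarm} and \ref{thcold}}\label{upper}
We replace $A$ by $(3I+A)/4$, which divides all errors by $4$. From now on $\frac12I\preceq A\preceq I$, and we write $\lambda=\lambda_1(A)$.

\subsection{Walk polynomials}\label{walks}
For $V\subseteq\{1,\dots,d\}$, collect the walks of length $k$ whose vertex set is $V$:
\begin{align*}
M_k(V)=\sum_{\{\gamma_0,\dots,\gamma_k\}=V}A_{\gamma_k\gamma_{k-1}}\cdots A_{\gamma_1\gamma_0}\;e_{\gamma_k}e_{\gamma_0}^* .
\end{align*}
Then $\sum_VM_k(V)=A^k$, and $M_k(V)=0$ if $|V|>k+1$. Call $V$ \emph{complete} if no entry of the principal submatrix on $V$ is missing. In that case $M_k(V)$ can be computed from the data.

We work with matrix-valued multilinear polynomials $F(x)=\sum_VF_Vx^V$ on $\{0,1\}^d$, where $x^V=\prod_{i\in V}x_i$. Given $\alpha\in(0,1)$, let the $x_i$ be independent with $\PP(x_i=0)=\alpha$, and put
\begin{align*}
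\langle F,G\rangle=\E_x\,\mathrm{tr}\big(F(x)^*G(x)\big),\qquad\|F\|^2=\langle F,F\rangle,\qquad \Delta(F)=\lambda-\frac{\langle F,AF\rangle}{\|F\|^2}.
\end{align*}
The variable $x$ is auxiliary and unrelated to the sample. To \emph{round} $F$, we form the matrix $\E_x[FF^*]/\|F\|^2$ and return one of its eigenvectors, with probability equal to the eigenvalue. The expected error is $\Delta(F)$. If $F=0$ we return any unit vector. Since $A^2\preceq\lambda A$ and $\lambda\le1$,
\begin{align}\label{contract}
\|AF\|^2\le\lambda^2e^{-\Delta(F)}\|F\|^2 .
\end{align}

Let $Q_i$ be the operator which sets $x_i=0$, and let $O_i=I-Q_i$ be the one which keeps the monomials containing $x_i$. Let $E_i$ be left multiplication by $e_ie_i^*$, which keeps row $i$. These operators are commuting idempotents and do not increase the degree. Given $z>0$ and a starting matrix $Y$, define
\begin{align}\label{Fk}
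F_k(x)=\sum_Vz^{|V|}x^VM_k(V)\,Y .
\end{align}
A step to vertex $i$ multiplies the weight $z^{|V|}x^V$ of a walk by $zx_i$ if $i$ is new, and leaves it unchanged otherwise. As $x_i^2=x_i$, this gives the recurrence
\begin{align}\label{rec}
E_iF_{k+1}=x_i\,(O_i+zQ_i)\,E_iAF_k .
\end{align}

\subsection{Proof of Theorem \ref{thwarm}}
Take $Y=w_0$. If there is no starting vector, take $Y=I/\sqrt d$ and $p=d$. In both cases $\|Y\|_F=1$ and $\|A^kY\|_F^2\ge\lambda^{2k}/p$. For real $t$, define
\begin{align}
Z_k(t)&=\lambda^{-2k}\sum_{V,V'}e^{t|V\cap V'|}\big\langle M_k(V)Y,M_k(V')Y\big\rangle\nonumber\\
&=\lambda^{-2k}\sum_S(e^t-1)^{|S|}\Big\|\sum_{V\supseteq S}M_k(V)Y\Big\|_F^2.\label{Z}
\end{align}
The equality follows from $e^{t|V\cap V'|}=\sum_{S\subseteq V\cap V'}(e^t-1)^{|S|}$. Define $D_k(t)$ in the same way, with $M_k(V)$ replaced by $(\lambda I-A)^{1/2}M_k(V)$.

\begin{lemma}\label{lemrec}
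For $t>0$, $k\ge0$ and $n\ge1$,
\begin{align*}
\frac1p\le Z_k(t)\le e^{(k+1)t},\qquad\sum_{k=0}^{n-1}\frac{D_k(t)}{Z_k(t)}\le\log p+(n+1)t .
\end{align*}
\end{lemma}
\begin{proof}
The term $S=\emptyset$ in \eqref{Z} gives $Z_k\ge1/p$. Choose $\alpha=1-e^{-t}$ and $z=e^t$. Then $\|F_k\|^2=\lambda^{2k}Z_k(t)$ and $\Delta(F_k)=D_k(t)/Z_k(t)$. For this choice, $x_i(O_i+zQ_i)G=e^tx_i\,\E_{x_i}G$, whose squared norm is at most $e^t\|G\|^2$. Summing \eqref{rec} over the rows and using \eqref{contract} gives $Z_{k+1}\le\exp(t-D_k/Z_k)Z_k$. We conclude by iterating from $Z_0=e^t$. \qed
\end{proof}

Fix $\kappa=c\,\varepsilon$, $n=\lceil L/\kappa\rceil$ and $\theta=c'/n$, with $c,c'$ small constants. Use $\alpha=1-e^{-\kappa}$ and $z=e^\kappa$. A set of size $j$ is complete with probability $\pi_j=(1-\theta)^j(1-\theta^2)^{\binom j2}$. The estimator draws $k$ uniformly from $\{0,\dots,n-1\}$ and rounds
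\begin{align}\label{psiwarm}
\Psi_k(x)=\sum_{V\text{ complete}}\pi_{|V|}^{-1}\,z^{|V|}x^VM_k(V)\,Y .
\end{align}
Its expectation over the sample is $F_k$.

The entries common to the submatrices on $V$ and $V'$ are those on $V\cap V'$. Both sets are thus complete with probability $\pi_{|V|}\pi_{|V'|}/\pi_{|V\cap V'|}$. Put $\mu=-\log(1-\theta^2)$, let $g$ be standard normal, and set $\Xi=-\log(1-\theta)-\mu/2+\sqrt\mu\,g$. Then
\begin{align*}
1/\pi_j=\E\,e^{j\Xi},\qquad|\Xi|\le2\theta(1+|g|).
\end{align*}
Expanding the squares, and using \eqref{Z} with $|e^{\kappa+\Xi}-1|\le e^{\kappa+|\Xi|}-1$, we obtain
\begin{align*}
\lambda^{-2k}\,\E\|\Psi_k\|^2&=\E Z_k(\kappa+\Xi)\le\E Z_k(\kappa+|\Xi|),\\
\lambda^{-2k}\,\E\langle\Psi_k,(\lambda I-A)\Psi_k\rangle&=\E D_k(\kappa+\Xi)\le\E D_k(\kappa+|\Xi|).
\end{align*}
Lemma~\ref{lemreg} gives $Z_k(\kappa+|\Xi|)\le e^{9n|\Xi|}Z_k(\kappa)$. For $c'$ small, $\E e^{9n|\Xi|}\le1.01$, so $\E\|\Psi_k-F_k\|^2\le0.01\|F_k\|^2$. The event $\mathcal G=\{\|\Psi_k\|\ge\frac12\|F_k\|\}$ therefore has probability at least $0.96$. By Lemma~\ref{lemrec},
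\begin{align*}
\E\big[\Delta(\Psi_k)\,1_{\mathcal G}\big]
&\le4\,\E\Big[e^{9n|\Xi|}\,\frac1n\sum_{k<n}\frac{D_k(\kappa+|\Xi|)}{Z_k(\kappa+|\Xi|)}\Big]\\
&\le4\,\E\big[e^{9n|\Xi|}(3\kappa+2|\Xi|)\big]\le C\kappa,
\end{align*}
where we used $\log p\le n\kappa$ and $\theta\le\kappa$. For $c$ small, Markov's inequality shows that the error is at most $\varepsilon/4$ with probability at least $0.9$. Finally, $\tau=\log(n/c')\le\log(L/\varepsilon)+C$. \qed

\subsection{Proof of Theorem \ref{thcold}}
The second moment argument above needs $\theta^2$ of order $1/n^2$. To reach the constant $\frac12$ we must allow $\theta^2$ of order $1/n$, and then $\|\Psi_k\|$ need not concentrate. We follow $\E\log\|\Psi_k\|^2$ instead. We use an interpolation of the kind employed for diluted spin systems \cite{fl}, and trade one kind of deletion for another through a differential inequality, as in percolation theory \cite{ag}.

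\subsubsection{The estimator.}
First discard the indices whose diagonal entry is missing. By Lemma~\ref{lemsub}, this lowers $\lambda$ by at most $2\theta$ in expectation. It is independent of the off-diagonal observations, so we condition on it and assume that the diagonal is known. (If no index remains, any output will do.)

Next add an index $0$, with $A_{00}=\frac12$ and $A_{0i}=A_{i0}=0$ for $i\ge1$. It carries no variable and is not counted in the vertex set of a walk, so that $M_k(\emptyset)=2^{-k}e_0e_0^*$. Its only role is to keep logarithms finite. Since $A\succeq\frac12I$, deleting this coordinate from the output and renormalising cannot increase the error; if nothing is left we return any unit vector. Call a polynomial \emph{admissible} if its $(0,0)$ entry is a nonzero constant. The letters $i,j$ will denote indices other than $0$.

Choose
\begin{align*}
\alpha=c\,\varepsilon,\quad n=1+\Big\lceil\frac{\log(d+1)}\alpha\Big\rceil,\quad\mu=\frac{\alpha^4}n,\quad K=\frac{4n}{\alpha^2},\quad\nu=K\mu=4\alpha^2,
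\end{align*}
and let $\theta^2=1-e^{-\mu}$. Use \eqref{Fk} with $Y=I$ and $z=e^{-\nu}$. For an idempotent $P$ and a \emph{rate} $s\ge0$, define the random operator
\begin{align}\label{Gamma}
\Gamma(P,s)=I-P+\zeta e^sP,\qquad\zeta\sim\mathrm{Bernoulli}(e^{-s}).
\end{align}
Different factors in a product have independent variables $\zeta$. Let $O_{ij}=O_iO_j$ and $\Lambda=\prod_{i<j}\Gamma(O_{ij},\mu)$, where $\zeta_{ij}$ indicates that the pair $\{i,j\}$ is observed. Then
\begin{align}\label{psicold}
\Psi_k:=\Lambda F_k=\sum_{V\text{ complete}}e^{\mu\binom{|V|}2-\nu|V|}\,x^VM_k(V)
\end{align}
is computable from the data. The estimator rounds $\Psi_k$ for $k$ uniform in $\{0,\dots,n-2\}$.

Put $g_k=\E\log\|\Psi_k\|^2$, so that $g_0\le\log(d+1)$. By Lemma~\ref{lemder}, increasing the rate of $P$ in a product of operators \eqref{Gamma} changes the expected log squared norm of the resulting polynomial $\Phi$ at speed $\E\,\ell_P(\Phi)$, where
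\begin{align}\label{ell}
\ell_P(\Phi)=\log\frac{\|\Phi-P\Phi\|^2}{\|\Phi\|^2}+2\,\frac{\langle\Phi,P\Phi\rangle}{\|\Phi\|^2}.
\end{align}
All the polynomials below are admissible and have degree at most $n$.

\subsubsection{The total growth is large.}
Let $k=n-1$. For $s\in[0,1]$, consider
\begin{align*}
\Phi^s=\prod_{i<j}\Gamma(O_{ij},s\mu)\,\prod_i\Gamma\big(O_i,(1-s)\nu\big)\,F_k .
\end{align*}
Lemma~\ref{lemkey}(a) gives
\begin{align*}
\frac d{ds}\E\log\|\Phi^s\|^2=\mu\,\E\Big[\sum_{i<j}\ell_{O_{ij}}(\Phi^s)-K\sum_i\ell_{O_i}(\Phi^s)\Big]\ge-\frac{C\mu n^2}{\alpha^3}=-C\alpha n .
\end{align*}
At $s=1$ we have $\Psi_k$, in law. At $s=0$ the factors $e^{\nu}$ cancel the factors $z$. Thus $\Phi^0(x)=(A_R)^k$, where $R=\{0\}\cup\{i:\zeta_ix_i=1\}$ and $A_R$ is $A$ with the rows and columns outside $R$ set to zero.

Each index is outside $R$ independently, with probability at most $\alpha+\nu$, and $\frac12\le\lambda_1(A_R)\le\lambda$. Jensen's inequality in $x$ and Lemma~\ref{lemsub} give
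\begin{align*}
\E\log\|\Phi^0\|^2\ge2k\,\E\log\lambda_1(A_R)&\ge2k\log\lambda-4k\,\E[\lambda-\lambda_1(A_R)]\\
&\ge2k\log\lambda-8k(\alpha+\nu).
\end{align*}
Therefore
\begin{align}\label{growth}
g_{n-1}\ge2(n-1)\log\lambda-C\alpha n .
\end{align}

\subsubsection{A large error slows the growth.}
Let $k\le n-2$. Define
\begin{align}\label{Pij}
P_{ij}=O_{ij}+E_iQ_iO_j+E_jQ_jO_i .
\end{align}
In row $r\ge1$, this operator keeps the monomial $x^V$ if $\{i,j\}\subseteq V\cup\{r\}$, and removes it otherwise. The $P_{ij}$ and $O_{ij}$ are thus commuting idempotents. This time, consider
\begin{align*}
\Phi^s=\prod_{i<j}\Gamma(P_{ij},s\mu)\,\Gamma\big(O_{ij},(1-s)\mu\big)\,AF_k .
\end{align*}
By Lemma~\ref{lemkey}(b), $\frac d{ds}\E\log\|\Phi^s\|^2\le C\mu n/\alpha^3=C\alpha$.

We may realise both endpoints with the variables $\zeta_{ij}$ of the sample. Then $\Phi^0=A\Psi_k$, because $\Lambda$ commutes with left multiplication by $A$. In $\Phi^1$, the monomial $x^V$ of row $i$ of $AF_k$ receives the factor which $\Lambda$ gives to $x^{V\cup\{i\}}$. Hence \eqref{rec} yields
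\begin{align*}
E_i\Psi_{k+1}=x_i\big(I-(1-z)Q_i\big)E_i\Phi^1,\qquad E_0\Psi_{k+1}=E_0\Phi^1 .
\end{align*}
By Lemma~\ref{lemnorm}, $\|\Psi_{k+1}\|\le(1+\nu/\sqrt\alpha)\|\Phi^1\|$. Together with \eqref{contract}, this gives
\begin{align}\label{step}
g_{k+1}\le\E\log\|A\Psi_k\|^2+C\alpha\le g_k+2\log\lambda-\E\Delta(\Psi_k)+C\alpha .
\end{align}

\subsubsection{Conclusion.}
Summing \eqref{step} and comparing with \eqref{growth}, we find
\begin{align*}
\frac1{n-1}\sum_{k=0}^{n-2}\E\Delta(\Psi_k)\le\frac{\log(d+1)}{n-1}+C\alpha\le C'\alpha .
\end{align*}
The discarded indices add at most $2\theta\le2\alpha$ to the expected error. For $c$ small, Markov's inequality shows that the error is at most $\varepsilon/4$ with probability at least $0.9$. Since $\theta^2\ge\mu/2$,
\begin{align*}
\tau\le\frac12\log\frac{2n}{\alpha^4}\le\frac12\log\log d+\frac52\log\frac1\varepsilon+C ,
\end{align*}
which proves Theorem~\ref{thcold}. \qed

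\section{Implementation}\label{impl}
After the preprocessing described above, both estimators take the same form.
\begin{itemize}
\item Store the observed entries, including the zeros.
\item Draw a walk length $k$ at random, of order at most $L/\varepsilon$ (with $p=d$ if there is no starting vector).
\item Enumerate the walks of length $k$ whose vertex set is complete, and form the coefficients $\Psi_V$ of \eqref{psiwarm} or \eqref{psicold}.
\item Compute $\sum_{V,V'}(1-\alpha)^{|V\cup V'|}\Psi_V\Psi_{V'}^*$, and return an eigenvector with probability proportional to its eigenvalue.
\end{itemize}
This takes $d^{O(L/\varepsilon)}$ arithmetic operations and one eigendecomposition. For fixed $\varepsilon$, the cost is polynomial in $d$ when $p$ is fixed, and quasi-polynomial without a starting vector. The estimators serve to show that the lower bound is tight, and we do not propose them as practical methods.

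Two questions remain open. We do not know whether $O(d^2\log\log d)$ samples suffice in polynomial time. Nor do we determine the leading constant when $p$ and $\varepsilon$ vary arbitrarily in \eqref{range}: there our bounds can differ asymptotically by a factor of up to two.

\appendix
\section{Technical lemm\ae}\label{app}

\begin{lemma}\label{lemneedle}
Let $b$ be uniform in $\{1,\dots,N\}$. Given $b$, let $o_1,\dots,o_N$ be independent and discrete, with $o_b\sim\mathsf P$ and the others of law $\mathsf Q$. For every $r>0$ and every randomised guess $\hat b$ based on them,
\begin{align*}
\PP(\hat b=b)\le\mathsf P\{o:\mathsf Q(o)<r\,\mathsf P(o)\}+\frac1{Nr}.
\end{align*}
\end{lemma}
\begin{proof}
Where $\mathsf Q(o_b)\ge r\,\mathsf P(o_b)$, the joint law given $b$ is at most $\mathsf Q^{\otimes N}/r$. This event thus contributes at most $\frac1{Nr}\sum_{l=1}^N\mathsf Q^{\otimes N}(\hat b=l)\le\frac1{Nr}$. \qed
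\end{proof}

\begin{lemma}\label{lemdecoy}
The matrices in \eqref{blocks} satisfy $\lambda_1(B)=\frac34$ and $\lambda_1(B_{\mathcal M})\le\frac34-\frac m{8n}$.
\end{lemma}
\begin{proof}
Let $u=\one/\sqrt n$, $J=J_{\mathcal M}$ and $s=2m/n\le1$. Then $u^*Ju=\|Ju\|^2=s$ and $\|J\|=1$. For a unit vector $w=au+y$ with $y\perp u$,
\begin{align*}
w^*Jw\ge a^2s-2|a|\sqrt s\,\|y\|-\|y\|^2\ge\tfrac12a^2s-3\|y\|^2 .
\end{align*}
Hence $\frac34-w^*B_{\mathcal M}w=\frac12\|y\|^2+\frac18w^*Jw\ge\frac18\|y\|^2+\frac1{16}a^2s\ge\frac s{16}$. \qed
\end{proof}

\begin{lemma}\label{lemmatch}
Let $n\ge6m\ge6$. A random graph on $n$ vertices, with independent edges of probability $400m/n^2\le1$, contains a matching of size $m$ with probability at least $0.97$.
\end{lemma}
\begin{proof}
Examine the pairs in a fixed order, skipping those which meet an edge already selected, and select each edge found. If fewer than $m$ edges are selected, at least $\binom{n-2m}2\ge n^2/8$ pairs were examined. Then fewer than $m$ of the first $\lceil n^2/8\rceil$ independent trials succeeded. Their number of successes is binomial with mean $a\ge50m$, so Chebyshev's inequality bounds this probability by $a/(0.98a)^2\le0.03$. \qed
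\end{proof}

\begin{lemma}\label{lemreg}
If $0<\kappa\le1$, $n\kappa\ge\log p$ and $k<n$, then $Z_k(\kappa+s)\le e^{9ns}Z_k(\kappa)$ for all $s\ge0$.
\end{lemma}
\begin{proof}
For $s\ge\kappa$, Lemma~\ref{lemrec} bounds the ratio $Z_k(\kappa+s)/Z_k(\kappa)$ by $p\,e^{n(\kappa+s)}\le e^{3ns}$. Now let $s\le\kappa$. By \eqref{Z}, $\log Z_k$ is a convex function of $h(t)=\log(e^t-1)$. We have $h(2\kappa)-h(\kappa)\ge\log2$, and $h(\kappa+s)-h(\kappa)\le2s/\kappa$ because $h'(t)\le1+1/t$. Convexity and the case $s=\kappa$ give
\begin{align*}
\log\frac{Z_k(\kappa+s)}{Z_k(\kappa)}\le\frac{2s}{\kappa\log2}\cdot3n\kappa\le9ns .\tag*{\qed}
\end{align*}
\end{proof}

\begin{lemma}\label{lemsub}
Let $0\preceq A\preceq I$, and let $R$ omit each index independently with probability $\beta$. Then $\E\lambda_1(A_R)\ge\lambda_1(A)-2\beta$.
\end{lemma}
\begin{proof}
For a unit leading eigenvector $v$, we have $\lambda_1(A_R)\ge v^*A_Rv$ and $\E\,v^*A_Rv=(1-\beta)^2\lambda_1(A)+\beta(1-\beta)\sum_iA_{ii}v_i^2$. The last term is nonnegative. \qed
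\end{proof}

\begin{lemma}\label{lemnorm}
The operators $Q_i$ and $O_i$ have norm at most $\alpha^{-1/2}$. If $\Phi$ has degree at most $n$, then $\sum_i\|O_i\Phi\|^2\le(n/\alpha)\|\Phi\|^2$.
\end{lemma}
\begin{proof}
Restricting to $x_i=0$ gives $\|\Phi\|^2\ge\alpha\|Q_i\Phi\|^2$. Write $\Phi=Q_i\Phi+x_iG$ with $G$ independent of $x_i$. Then
\begin{align*}
\|O_i\Phi\|^2=(1-\alpha)\|G\|^2=\frac1\alpha\|\Phi-\E_{x_i}\Phi\|^2=\frac1\alpha\sum_{S\ni i}\|\widehat\Phi(S)\|_F^2 ,
\end{align*}
where the $\widehat\Phi(S)$ are the coefficients of $\Phi$ in the orthonormal basis of products of the standardised $x_i$ (see \cite[Chapter 8]{od}). They vanish for $|S|>n$, and Parseval's identity gives both claims about $O_i$. \qed
\end{proof}

\begin{lemma}\label{lemder}
Let $F$ be admissible and $\Phi=\prod_P\Gamma(P,s_P)F$, where $P$ ranges over some of the operators $O_i$, $O_{ij}$, $P_{ij}$. Then $\E\log\|\Phi\|^2$ is a smooth function of the rates, with partial derivative $\E\,\ell_P(\Phi)$ in $s_P$.
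\end{lemma}
\begin{proof}
No factor changes the $(0,0)$ entry, so $\Phi\ne0$ and the expectation is a finite sum of smooth functions. The factors commute, and $\Gamma(P,s+h)$ has the law of an independent product $\Gamma(P,h)\Gamma(P,s)$. Increasing $s_P$ by $h$ therefore gives the expectation of
\begin{align*}
e^{-h}\log\|\Phi+(e^h-1)P\Phi\|^2+(1-e^{-h})\log\|\Phi-P\Phi\|^2 .
\end{align*}
The derivative at $h=0$ is \eqref{ell}. \qed
\end{proof}

\begin{lemma}\label{lemkey}
Let $\Phi$ be admissible of degree at most $n$, and let $K=4n/\alpha^2$. Then
\begin{align*}
\text{\rm(a)}\quad&\sum_{i<j}\ell_{O_{ij}}(\Phi)\ge K\sum_i\ell_{O_i}(\Phi)-\frac{Cn^2}{\alpha^3},\\
\text{\rm(b)}\quad&\sum_{i<j}\big(\ell_{P_{ij}}(\Phi)-\ell_{O_{ij}}(\Phi)\big)\le\frac{Cn}{\alpha^3}.
\end{align*}
\end{lemma}
\begin{proof}
Normalise $\|\Phi\|=1$ and drop the argument $\Phi$. For $u=P\Phi$, write $\|\Phi-u\|^2=1+y$ with $y=\|u\|^2-2\langle\Phi,u\rangle$. Then $\ell_P=\|u\|^2+\log(1+y)-y$. If $\|u\|\le\frac12$, we have $1+y\ge\frac14$ and $|y|\le\frac52\|u\|$. Since $y/(1+y)\le\log(1+y)\le y$,
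\begin{align}\label{taylor}
\ell_P\le\|P\Phi\|^2\ \text{ always},\qquad\ell_P\ge-25\|P\Phi\|^2\ \text{ if }\|P\Phi\|\le\tfrac12 .
\end{align}

Call a pair \emph{heavy} if $\|O_{ij}\Phi\|>\frac12$, and \emph{light} otherwise. Two applications of Lemma~\ref{lemnorm} give $\sum_{i<j}\|O_{ij}\Phi\|^2\le n^2/\alpha^2$, so there are at most $4n^2/\alpha^2$ heavy pairs. Let $H$ be the set of their endpoints. Each $j\in H$ satisfies $\|O_j\Phi\|^2\ge\alpha\|O_{ij}\Phi\|^2>\alpha/4$ for some $i$, and so $|H|\le K$. Finally, $Q_j(I-O_{ij})=Q_j$ implies
\begin{align}\label{drop}
\|\Phi-O_{ij}\Phi\|^2\ge\alpha\,\|Q_j\Phi\|^2 .
\end{align}
In words, losing a pair costs little more than losing one of its endpoints.

\smallskip
\emph{Proof of (a).} By \eqref{taylor}, the light pairs contribute at least $-25n^2/\alpha^2$. For a heavy pair, \eqref{drop} and $O_j-O_{ij}=Q_iO_j$ give
\begin{align*}
\ell_{O_{ij}}\ge\ell_{O_j}+\log\alpha-2\langle\Phi,Q_iO_j\Phi\rangle\ge\big(\ell_{O_j}-\|O_j\Phi\|^2\big)-\frac3\alpha .
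\end{align*}
The bracket is nonpositive by \eqref{taylor}, and each $j$ belongs to at most $K$ heavy pairs. The heavy pairs therefore contribute at least
\begin{align*}
K\sum_j\big(\ell_{O_j}-\|O_j\Phi\|^2\big)-\frac{12n^2}{\alpha^3}\ge K\sum_j\ell_{O_j}-\frac{16n^2}{\alpha^3}.
\end{align*}

\emph{Proof of (b).} Write $\Phi_i=E_i\Phi$, $u_{ij}=O_{ij}\Phi$ and $h_{ij}=Q_iO_j\Phi_i$. The polynomial $h_{ij}$ is supported on row $i$. By Lemma~\ref{lemnorm}, both $\|h_{ij}\|^2$ and $|\langle u_{ij},h_{ij}\rangle|$ are at most $\|O_j\Phi_i\|^2/\alpha$, and
\begin{align*}
\|u_{ij}\|\,|\langle\Phi,h_{ij}\rangle|\le\alpha^{-1}\|O_j\Phi\|\,\|\Phi_i\|\,\|O_j\Phi_i\| .
\end{align*}
Sum over $j$, using Lemma~\ref{lemnorm} and, for the last bound, the Cauchy--Schwarz inequality. Then sum over $i$, using $\sum_i\|\Phi_i\|^2\le1$. We obtain
\begin{align}\label{three}
\sum_{i\ne j}\Big(\|h_{ij}\|^2+|\langle u_{ij},h_{ij}\rangle|+\|u_{ij}\|\,|\langle\Phi,h_{ij}\rangle|\Big)\le\frac{3n}{\alpha^2}.
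\end{align}

For a given pair, put $u=u_{ij}$ and $h=h_{ij}+h_{ji}$, an orthogonal sum. By \eqref{Pij}, $P_{ij}\Phi=u+h$, so
\begin{align}\label{diff}
\ell_{P_{ij}}-\ell_{O_{ij}}=\log\frac{\|\Phi-u-h\|^2}{\|\Phi-u\|^2}+2\langle\Phi,h\rangle .
\end{align}
If the pair is light, the inequality $\log r\le r-1$ bounds \eqref{diff} by
\begin{align*}
\frac{\|h\|^2+2\langle u,h\rangle+2y\langle\Phi,h\rangle}{1+y}\le4\|h\|^2+8|\langle u,h\rangle|+20\|u\|\,|\langle\Phi,h\rangle| .
\end{align*}
If it is heavy, the last term of \eqref{diff} is at most $4\|u\|\,|\langle\Phi,h\rangle|$. By \eqref{three}, all these terms add up to at most $Cn/\alpha^2$.

It remains to sum the logarithms in \eqref{diff} over the heavy pairs. The polynomials $\Phi-u-h$ and $\Phi-u$ agree outside rows $i$ and $j$, and these two rows of the former are $Q_j\Phi_i$ and $Q_i\Phi_j$. Applying \eqref{drop} once for each endpoint, we get
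\begin{align*}
\log\frac{\|\Phi-u-h\|^2}{\|\Phi-u\|^2}
&\le\frac{\|Q_j\Phi_i\|^2+\|Q_i\Phi_j\|^2}{\|\Phi-u\|^2}\\
&\le\frac1\alpha\Big(\frac{\|Q_j\Phi_i\|^2}{\|Q_j\Phi\|^2}+\frac{\|Q_i\Phi_j\|^2}{\|Q_i\Phi\|^2}\Big).
\end{align*}
For each $j\in H$ we have $\sum_i\|Q_j\Phi_i\|^2\le\|Q_j\Phi\|^2$. The sum over the heavy pairs is thus at most $|H|/\alpha\le4n/\alpha^3$. \qed
\end{proof}

\end{document}
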